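\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\PoA}{\mathrm{PoA}}

\title[A constant fraction of malicious nodes]{Network Design with a Constant Fraction of Malicious Nodes: One Attack and Metcalfe's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Janus, Skomra and Dziubi\'nski showed that network design can remove the inefficiency of selfish protection against contagion when the number of byzantine nodes is fixed. What can it achieve when they form a constant fraction $\beta$ of the $n$ nodes? For a single attack, Metcalfe's law, and any fixed non-integer cost of protection $c>1$, we determine the limit of the price of anarchy, over all mixed equilibria, for every $\beta$. The limit is never larger than $2$, and it is larger than $1$ exactly when $0<\beta<1/2$. In that range it is attained by a ring with pendant nodes, by a path, or by two paths. We also treat $b=o(n)$ byzantine nodes and costs that tend to infinity, are $o(n^{1/3})$, and stay $1/n$ away from the integers. There the limit jumps from $1$ to $2$ as $bc/n$ crosses $1$.
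\end{abstract}

\maketitle

\section{Introduction}

In the game of Janus, Skomra and Dziubi\'nski~\cite{JSD18}, a designer links $n$ nodes, each node decides whether to buy protection, and an adversary starts an infection. Some nodes are byzantine: their protection is fake, and the adversary knows who they are. The main theorem of~\cite{JSD18} says that, for a class of network values that includes Metcalfe's law, the price of anarchy tends to $1$. In that theorem the number of byzantine nodes stays fixed while $n$ grows. We let it grow with the network.

\subsection*{The motivation}
Tolerance to byzantine faults is usually measured by the fraction of faulty participants that a system can withstand~\cite{LSP82}. A large network with a bounded number of corrupt users is a very favorable case.

It is also a case in which incentives are almost free. The generalized stars of~\cite{JSD18} persuade a core node to protect by giving her enough pendant nodes to cover her cost. Every byzantine core node then takes her pendant nodes down with her. This is negligible when byzantine nodes are few, but it multiplies the damage when they are many. We ask how much of this loss is unavoidable, and which networks minimize it.

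\subsection*{Contribution}
We answer both questions asymptotically for one attack and Metcalfe's law. Fix a non-integer cost $c>1$, put $m=\lceil c\rceil$, and let the fraction of byzantine nodes tend to $\beta\le1/2$. Theorem~\ref{th:main} states that
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\PoA=\min\left\{\left(1+\frac{(m-1)\beta^2}{1-m\beta}\right)^{2},\ \ 2,\ \ \frac{8(1-\beta)^2}{2+(1-2\beta)^2}\right\},
\end{equation}
where the first term is omitted if $\beta\ge1/m$. For $\beta\ge1/2$ the limit is $1$. The three terms come from a ring with evenly spaced bundles of pendant nodes, from a path, and from two paths. In particular, for small $\beta$ the loss from decentralization is only of order $\beta^2$. For sublinearly many byzantine nodes and slowly growing costs away from the integers, the passage from the ring to the path becomes a sharp threshold (Theorem~\ref{th:threshold}).

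The proof has three ingredients. Concentration of measure controls all mixed equilibria on our networks. A fixed point argument produces a bad equilibrium on every network whose blocks all have too few well-motivated nodes. For the remaining networks we prove a purely graph-theoretic statement: in a $2$-connected graph on $N$ nodes, some connected set of any prescribed size contains its proportional share of a given set of nodes, up to $O(\sqrt N)$.

\subsection*{Related work}
The closest work is~\cite{JSD18}, whose model we use. It extends the model of Cerdeiro, Dziubi\'nski and Goyal~\cite{CDG14,CDG17}, which has no byzantine nodes. The idea that a cut vertex can start a cascade of protection comes from those papers. Moscibroda, Schmid and Wattenhofer~\cite{MSW06} added malicious players to the inoculation game of~\cite{ACY06} and observed that fear of them encourages protection. In these two papers the network is given. See~\cite{LFB14} for a survey. We know of no earlier determination of the price of anarchy in the model of~\cite{JSD18} with linearly many byzantine nodes.

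Proportional connected sets also arise in connected subgraph defense games~\cite{ADMS21} and in the division of a graphical cake~\cite{BESS}. The edge ordering in our appendix is a known variant of $st$-numbering, cf.~\cite{IR88,BESS}. We combine it with the cycle cover theorem of~\cite{BJJ83}.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:analysis} contains the results. Section~\ref{sec:ext} treats two variants and Section~\ref{sec:concl} concludes. The graph-theoretic lemma is proved in Appendix~\ref{ap:share}.

\section{The model}\label{sec:model}

We use the game of~\cite{JSD18} with $f(x)=x^2$, $n_A=1$ and $n_B=b$, where $1\le b<n$. A set $B\subseteq V$ of $b$ out of the $n$ nodes, called the \emph{placement}, is byzantine. The other nodes are genuine. Each node knows only her own type, and the adversary knows $B$. Play proceeds as follows.
\begin{enumerate}
\item The designer chooses a graph $G$ on $V$.
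\item The nodes decide, simultaneously and independently, whether to protect at cost $c$.
\item The adversary sees these decisions and attacks one node. A \emph{cluster} is a component of the graph induced by the nodes that are unprotected or byzantine. The cluster of the attacked node, if there is one, is destroyed.
\end{enumerate}
The worth $\Phi(H)$ of a graph $H$ is the sum of the squared sizes of its components. The adversary and the byzantine nodes minimize the worth of the surviving graph. The designer receives this worth minus the total cost of protection. A genuine node receives the size of her surviving component ($0$ if she is destroyed), minus $c$ if she protects.

The designer and the genuine nodes are pessimistic. They evaluate a pure strategy profile by the worst placement consistent with their information, and a mixed profile by the expectation of this quantity. An \emph{equilibrium} is a subgame perfect equilibrium in mixed strategies.

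Let $W(G)$ be the designer's payoff in the worst equilibrium of the subgame that follows $G$. Equilibria can be selected separately in different subgames, so his payoff in the worst equilibrium of the whole game is $W=\max_G W(G)$. Let $W^\star$ be his payoff when he also chooses who protects. The \emph{price of anarchy} is $\PoA=W^\star/W$.

We use the following terms. The \emph{state} $\Delta$ is the set of nodes that protect if they are genuine. In a mixed profile each node $v$ belongs to $\Delta$ independently, with some probability $p_v$. A nonempty set $K\subseteq V$ is \emph{connected} if $G[K]$ is. It is \emph{open} if it is connected and disjoint from $\Delta$. Its \emph{value} is $\phi(K)=\Phi(G-K)$, so the adversary prefers low values. Deleting a node lowers the worth by at least $1$, hence
\begin{equation}\label{eq:mono}
\phi(K)\ge\phi(K')+|K'\setminus K|\qquad\text{for }K\subseteq K'.
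\end{equation}

Every cluster contains at most $b$ nodes of $\Delta$. Conversely, every connected set with at most $b$ nodes of $\Delta$ lies in a cluster for some placement. Against an optimal adversary, the designer's payoff in state $\Delta$ therefore lies between $\phi_b(\Delta)-nc$ and $\phi_b(\Delta)$, where
\[
\phi_b(\Delta)=\min\{\phi(K)\colon K\text{ connected},\ |K\cap\Delta|\le b\}.
\]
We always have $nc=o(n^2)$ below. We write $x_+=\max\{x,0\}$.

\subsection{Remarks on the model}
For non-integer $c$, the number $m=\lceil c\rceil$ is the smallest component size at which a protected node makes a profit. At integer costs some nodes break even exactly, and we exclude these costs.

The action of a byzantine node does not change the clusters, so all her actions are best responses. They may still affect how the adversary breaks ties. Our lower bounds on $W$ allow arbitrary, possibly random, tie-breaking.

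\section{The analysis}\label{sec:analysis}

We first compute the centralized benchmark. We then state the main results and reduce them to three propositions, which are proved in the remaining subsections.

\subsection{Centralized defense}

\begin{proposition}\label{pr:central}
For every network and every state, $\phi_b(\Delta)\le\max\{(n-b)^2,n^2/4\}$. If $c=o(n)$, then $W^\star=\max\{(n-b)^2,n^2/4\}+o(n^2)$.
\end{proposition}

\begin{proof}
Let $N_1\ge N_2\ge\dots$ be the sizes of the components. For every $\alpha\ge0$,
\begin{equation}\label{eq:comp}
\alpha(N_1-b)_+^2+\sum_{i\ge2}N_i^2\le\max\left\{\alpha(n-b)^2,\ \frac{n^2}4+\alpha\Bigl(\frac n2-b\Bigr)_+^2\right\}.
\end{equation}
Indeed, if $N_1\le n/2$, the sum is at most $N_1(n-N_1)\le n^2/4$. If $N_1\ge n/2$, we bound the sum by $(n-N_1)^2$ and use convexity in $N_1\in[n/2,n]$.

Deleting a connected set of $\min\{b,N_1\}$ nodes from a largest component leaves a worth of at most the left side of~\eqref{eq:comp} with $\alpha=1$. Since $n^2/4+(n/2-b)^2\le(n-b)^2$ for $b\le n/2$, the first claim follows. A fully protected clique and two unprotected components of nearly equal size give the second.
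\end{proof}

\subsection{Decentralized defense}

Put $r(\beta)=(1-m\beta)/(1-(m-1)\beta)$ for $\beta\le1/m$, and $r(\beta)=0$ otherwise.

\begin{theorem}\label{th:main}
Consider the game with one attack and Metcalfe's law. Let $c>1$ be fixed and not an integer, and let $b/n\to\beta$. If $\beta\le1/2$, then
\[
\frac W{n^2}\longrightarrow\max\left\{r(\beta)^2,\ \ \frac{(1-\beta)^2}2,\ \ \frac14+\frac12\Bigl(\frac12-\beta\Bigr)^2\right\},
\]
and the price of anarchy satisfies~\eqref{eq:limit}. If $\beta\ge1/2$, then $\PoA\to1$.
\end{theorem}

\begin{theorem}\label{th:threshold}
In the same game, let $b=o(n)$, $c\to\infty$, $c=o(n^{1/3})$ and $\operatorname{dist}(c,\mathbb Z)\ge1/n$. Suppose that $bc/n\to\kappa\in[0,\infty]$. Then $\PoA\to1$ if $\kappa<1$, and $\PoA\to2$ if $\kappa>1$.
\end{theorem}

Here is the intuition. A node with $m-1$ pendant neighbors profits from protection whatever the others do. To convince anyone else, the designer needs more than $b$ such nodes, since otherwise all of them may be byzantine. On a ring, a single infection cannot cut a protected node off from all of them, so the whole ring protects. The newly protected nodes then keep the valuable ones apart, and an infection passing through $b$ ring nodes reaches only a proportional share of them.

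When there is no room for that many bundles, incentives must come from cut vertices that share the nodes behind them, as on a path. The adversary then cuts the network in the middle, which halves its worth.

\begin{example}
Let $9<c<10$. The ring is asymptotically optimal up to $\beta\approx0.084$, the path from there to $1/4$, and two paths from $1/4$ to $1/2$. At $\beta=0.05$ the price of anarchy tends to about $1.09$. Generalized stars in which each core node has $m-1$ pendant nodes lose $bm$ nodes, and give only the bound $3.61$.
\end{example}

Except in the easy cases, the proofs take place under the assumptions
\begin{equation}\label{eq:A}
1<c=o(n^{1/3}),\qquad\operatorname{dist}(c,\mathbb Z)\ge\frac1n,\qquad\frac b{n^{2/3}}\to\infty,\qquad\limsup\frac bn<\frac12.
\end{equation}
We put $\theta=\lceil n^{2/3}\rceil$ and $b'=b-4\theta$. Thus $m^2=o(\theta)$ and $\theta=o(b)$. Asymptotic statements refer to arbitrary sequences of networks and profiles, and $n$ is taken large.

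\begin{proposition}\label{pr:lower}
Under~\eqref{eq:A}, each of the following is a lower bound for $W+o(n^2)$:
\begin{enumerate}
\item[(i)] $(n-b)^2/2$;
\item[(ii)] $n^2/4+(n/2-b)^2/2$;
\item[(iii)] $\bigl(n-\frac{bn}{n-(m-1)b}\bigr)^2$, provided that $\limsup bm/n<1$.
\end{enumerate}
\end{proposition}

For the upper bounds, recall that a \emph{block} is the node set of a maximal $2$-connected subgraph, of a bridge, or of an isolated node.

\begin{definition}
Let $Q$ be a block and $v\in Q$. The \emph{branch} $T_Q(v)$ is the component of $v$ in $G-(Q\setminus\{v\})$. The node $v$ is \emph{heavy in $Q$} if $|T_Q(v)|\ge m$, and \emph{light in $Q$} otherwise. We write $s(Q)$ for the number of heavy nodes of $Q$, and $L(Q)$ for the union of the branches of its light nodes. An \emph{anchor} is a node that is heavy in every block containing her.
\end{definition}

The branches of $Q$ partition the component $C$ that contains $Q$. If $|Q|\ge2$, then $Q\setminus\{v\}$ is connected, and the component of $C-v$ containing it is $C\setminus T_Q(v)$. This gives a bijection between the blocks containing $v$ and the components of $C-v$.

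\begin{proposition}\label{pr:many}
Let $c>1$ be fixed and $b/n\to\beta>0$. If $G$ has a block with $s(Q)>b'$, then $W(G)\le(r(\beta)^2+o(1))n^2$.
\end{proposition}

\begin{proposition}\label{pr:few}
Assume~\eqref{eq:A}. If all blocks of $G$ have $s(Q)\le b'$, then
\[
W(G)\le\max\left\{\frac{(n-b)^2}2,\ \frac{n^2}4+\frac12\Bigl(\frac n2-b\Bigr)^2\right\}+o(n^2).
\]
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:threshold}]
Proposition~\ref{pr:central} gives $W^\star$ and shows that $W\le W^\star+o(n^2)$.

Suppose that $\beta=0$ in the first theorem or $\kappa=0$ in the second, so that $bm=o(n)$. Take a generalized $k$-star with $k=\lfloor n/m\rfloor$, that is, a $k$-clique with the other nodes attached to it evenly as pendant nodes. Since $k>b$ and $1<c<\lfloor n/k\rfloor$, all genuine clique nodes protect in every equilibrium~\cite[Proposition~7]{JSD18}. Only $O(bm)$ nodes are lost, and $W\sim n^2$.

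If $\beta\ge1/2$, take two components of nearly equal size. One of them survives, so $W\ge n^2/4-o(n^2)$.

In all other cases~\eqref{eq:A} holds. Propositions~\ref{pr:lower}, \ref{pr:many} and~\ref{pr:few} give the limit of $W/n^2$ in Theorem~\ref{th:main}. Formula~\eqref{eq:limit} follows because
\[
\frac{1-\beta}{r(\beta)}=1+\frac{(m-1)\beta^2}{1-m\beta}\qquad\text{for }\beta<1/m.
\]
In Theorem~\ref{th:threshold} we have $m\sim c$. If $0<\kappa<1$, Proposition~\ref{pr:lower}(iii) gives $W\sim n^2$. If $\kappa>1$, then every block of every network has $s(Q)\le n/m\le b'$. Propositions~\ref{pr:lower}(i) and~\ref{pr:few} give $W\sim n^2/2$.
\end{proof}

\subsection{Incentives to protect}

We need three auxiliary lemmas. The first one describes the anchors.

\begin{lemma}\label{le:anchor}
\begin{enumerate}
\item[(a)] If a connected set $K$ avoids an anchor $v$, then the component of $v$ in $G-K$ has at least $m$ nodes.
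\item[(b)] No set $L(Q)$ contains an anchor.
\item[(c)] Every connected set without anchors is contained in some $L(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $K$ lies in one component of $G-v$. It therefore avoids $T_Q(v)$ for some block $Q\ni v$.

(b) This is clear if $|Q|=1$. Otherwise, for a light $v\in Q$, deleting the connected set $Q\setminus\{v\}$ leaves each node of $T_Q(v)$ in a component of size less than $m$. Now apply (a).

(c) Let $K$ be such a set. Among the pairs $(v,Q)$ with $v\in K$ light in $Q$, choose one with the largest branch. If $K\not\subseteq L(Q)$, then by connectivity $K$ contains a heavy node $w$ of $Q$. As $w$ is not an anchor, she is light in another block $Q'$. But $T_{Q'}(w)\supseteq T_Q(v)\cup\{w\}$, contrary to our choice.
\end{proof}

The second lemma supplies the placements that a pessimistic node worries about.

\begin{lemma}\label{le:place}
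Fix a state $\Delta$ and a node $u$. Let $K\subseteq D$ be connected sets with $|K\cap\Delta|\le b<|D|$ and $u\notin D\cap\Delta$. There is a placement $B\not\ni u$ for which one cluster $K^+$ contains $K\cup B$ and all other clusters are open. Moreover, $|K^+\cap\Delta|=b$ or $K^+\supseteq D$.
\end{lemma}

\begin{proof}
Enlarge $K$ inside $D$, one adjacent node at a time. If it comes to contain exactly $b$ nodes of $\Delta$, let these form $B$. Otherwise $|D\cap\Delta|<b$, and we take any $B$ of size $b$ with $D\cap\Delta\subseteq B\subseteq D\setminus\{u\}$.
\end{proof}

On a generalized star, every unprotected node expects to be destroyed~\cite{JSD18}. On a ring or a path this can fail, because a distant unprotected region may attract the adversary instead. In a mixed profile that region is random. The third lemma overcomes this difficulty.

An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(n^{-A})$ for every fixed $A$. A node is \emph{secure} in a profile if w.h.p., in the state obtained by making her protect, no attack under any placement avoiding her leaves her with fewer than $m$ nodes. Anchors are secure by Lemma~\ref{le:anchor}(a).

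An optimal strategy of the adversary is \emph{tame} if he destroys an entire component of $G$ containing all $b$ byzantine nodes whenever doing so is optimal. Tame pure strategies always exist. On a connected network all optimal strategies are tame.

\begin{lemma}\label{le:fear}
Assume~\eqref{eq:A} and let the adversary be tame. Let $x$ be an integer such that every component containing a connected set of value at most $x$ has more than $b$ nodes. Let $S$ be a set of secure nodes who all play best responses. If w.h.p.\ all open sets disjoint from $S$ have value at least $x$, then w.h.p.\ all open sets meeting $S$ have value greater than $x$.
\end{lemma}

\begin{proof}
Let $\delta=\exp(-n^{1/4})$, and let $E(v,y)$ be the event that $v$ lies in an open set of value at most $y$. If $\Pr E(v,x)<\delta$ for all $v\in S$, a union bound proves the claim.

Otherwise, take the least integer $y\le x$ such that $\Pr E(v,y)\ge\delta$ for some $v\in S$, and fix this $v$. Clearly $p_v<1$. By the choice of $y$, a union bound, and the hypothesis, w.h.p.\ no open set has value below $y$.

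For an event $E$ in a product of $n$ probability spaces, the Hamming distance $d$ satisfies
\[
\Pr(E)\,\Pr\bigl(d(\cdot,E)\ge t\bigr)\le e^{-t^2/(2n)}\qquad(t\ge0),
\]
see~\cite{McD98}. Take $E=E(v,y)$ and $t=\theta$, and note that $\theta^2/n\ge n^{1/3}$. It follows that w.h.p.\ $v$ lies in a connected set $K$ with $\phi(K)\le y$ and $|K\cap\Delta|<\theta$.

Suppose that both events occur and that $v$ does not protect. Apply Lemma~\ref{le:place} in the state $\Delta\setminus\{v\}$, with $u=v$ and with $D$ her component. The clusters other than $K^+$ avoid $v$, so they are open in $\Delta$ and have value at least $y$. If $|K^+\cap(\Delta\setminus\{v\})|=b$, then $K^+\ne K$, so $\phi(K^+)<y$ and the adversary destroys $K^+$. If $K^+=D$, he destroys it by tameness.

Thus the expected payoff of $v$ without protection is $o(1/n)$. With protection it is at least $m-c-o(1/n)$, since she is secure. As $m-c\ge1/n$, this contradicts $p_v<1$.
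\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
We describe a network for each bound and fix an arbitrary equilibrium on it.

(i) and (ii). For (i) take a path on all nodes. For (ii) take two paths of sizes $N_1>N_2$, both $n/2+O(1)$, with $N_1$ even and $N_2$ odd, together with one isolated node if $n$ is even.

In the second network, destroying a whole path never ties with another attack. This is clear for the longer path. For the shorter one, a tie would express $N_1^2-N_2^2\equiv3\pmod4$ as a sum of two squares. So the adversary is tame on both networks, and each path has more than $b$ nodes.

All nodes of a path are anchors, except for $m-1$ at each end. Hence every connected set without anchors has value at least $x=\Phi(G)-2mn$. By Lemma~\ref{le:fear}, with $S$ the set of anchors, w.h.p.\ no open set has value below $x$. Deleting the $j$-th node of a path of size $N$ lowers the worth by at least $2(j-1)(N-j)$. This exceeds $2mn$ for all but $O(m)$ nodes, so w.h.p.\ all other nodes protect.

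Every attack then removes a segment of at most $b+O(m)$ nodes from one path, or removes the isolated node. An attacked path of size $N$ retains a worth of at least $(N-b-O(m))^2/2$. This gives (i) and (ii).

(iii) Put $s=b+2$ and $N=n-(m-1)s$. Then $N-s=\Omega(n)$. Take a cycle on $N$ nodes, and attach $m-1$ pendant nodes to each of the nodes in positions $\lfloor iN/s\rfloor$, $0\le i<s$. These $s$ nodes are the anchors. They divide the cycle into $s$ \emph{cells}, each consisting of an anchor and the cycle nodes between her and the next anchor. A cell has $g-1$ or $g$ nodes, where $g=\lceil N/s\rceil\ge2$.

A connected set without anchors has value at least $x=(n-g+1)^2$. Deleting a cell also detaches $m-1\ge1$ pendant nodes, so a cell has value at most $(n-g)^2+m\le x$. By Lemma~\ref{le:fear}, w.h.p.\ every cell meets $\Delta$.

It follows that all cycle nodes are secure. Indeed, suppose that every cell meets $\Delta$ and that a genuine cycle node $v$ protects. A cluster is either a single pendant node or meets the cycle in an arc avoiding $v$. Such an arc contains at most $b$ whole cells, and so at most $b+1$ anchors. Therefore $v$ stays connected to an anchor and to all pendant nodes of that anchor.

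Apply Lemma~\ref{le:fear} again, now with $S$ the whole cycle and $x=(n-1)^2$. The connected sets disjoint from $S$ are the pendant nodes, which have value $x$. Each cycle node has value at most $x$. So w.h.p.\ the whole cycle protects.

An attack then removes at most $b$ consecutive cycle nodes, of which at most $bs/N+1$ are anchors. The largest surviving component misses at most
\[
b+(m-1)\Bigl(\frac{bs}N+1\Bigr)\le\frac{bn}N+m
\]
nodes. This proves (iii).
\end{proof}

\subsection{Limits of network design}

Proposition~\ref{pr:many} says that no block hides its heavy nodes better than a ring does. It rests on the following lemma, proved in Appendix~\ref{ap:share}.

\begin{lemma}\label{le:share}
Let $H$ be a $2$-connected graph on $N$ nodes, let $A$ be a set of its nodes, and let $1\le t\le N$ be an integer. There is a connected set $K$ with $|K|=t$ and
\[
|K\cap A|\ge\frac{t|A|}N-O(\sqrt N),
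\]
where the implied constant is absolute.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{pr:many}]
The branches of $Q$ are disjoint. Hence $mb'\le n$, so $\beta\le1/m$, and $b'\le|Q|\le n-(m-1)b'$. For large $n$ the graph $G[Q]$ is $2$-connected. By Lemma~\ref{le:share}, some connected set $K\subseteq Q$ of size $b'$ contains at least
\[
\frac{\beta^2n}{1-(m-1)\beta}-o(n)
\]
heavy nodes.

At most $\sqrt n$ of them have a branch larger than $\sqrt n$. Each of the others leaves behind at least $m-1$ nodes in components of $G-K$ of size at most $\sqrt n$. Components of this size have a total worth of at most $n^{3/2}$. The remaining components together have at most
\[
\Bigl(1-\beta-\frac{(m-1)\beta^2}{1-(m-1)\beta}+o(1)\Bigr)n=(r(\beta)+o(1))n
\]
nodes. Since $|K|\le b$, we have $\phi_b(\Delta)\le\phi(K)\le(r(\beta)^2+o(1))n^2$ in every state.
\end{proof}

For the rest of the section, assume the hypotheses of Proposition~\ref{pr:few}. For each block $Q$, choose a connected set $K_Q$ of least value subject to
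\[
Q\cup L(Q)\subseteq K_Q,\qquad|K_Q\setminus L(Q)|\le b'.
\]
The set $Q\cup L(Q)$ is itself admissible, because $s(Q)\le b'$. By~\eqref{eq:mono}, either $K_Q$ is a whole component or $|K_Q\setminus L(Q)|=b'$. Put $Y_Q=\phi(K_Q)$ and $Y=\min_QY_Q$.

Roughly speaking, $K_Q$ is what the adversary can destroy if the nodes of $L(Q)$ stay unprotected. We show that $Y$ is small, and then that some equilibrium holds the designer down to about $Y$.

\begin{lemma}\label{le:Y}
We have $Y\le\max\{(n-b)^2/2,\ n^2/4+(n/2-b)^2/2\}+o(n^2)$.
\end{lemma}

\begin{proof}
Let $C$ be a largest component, of size $N_1$. Choose a block $Q\subseteq C$ that minimizes the size of the largest component of $C-Q$. All components of $C-Q$ then have size at most $N_1/2$, for otherwise the neighboring block in the direction of the largest one would be a better choice. Put $s=s(Q)$ and $h=(N_1-b')_+/2+\sqrt n+1$.

Call a component of $C-Q$ \emph{large} if it has more than $\sqrt n$ nodes. The others have a total worth of at most $n^{3/2}$. At least $s-\sqrt n$ heavy branches contain no large component, and each has at least two nodes. So the large components have at most $N_1-2s+2\sqrt n$ nodes in total.

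Starting from $Q\cup L(Q)$, add $b'-s$ nodes one at a time, keeping the set connected. Always take the next node from a large component with the most nodes left, and stop early if none are left. If any remain at the end, their number is at most
\[
N_1-b'-s+2\sqrt n\le2h-s-2.
\]
Let $z$ be the largest number left in a single large component. If nodes were taken from two or more components, the two largest remainders differ by at most $1$, so $z\le h$. Otherwise $z\le N_1/2-(b'-s)\le h+s/2$, where we used $s\le b'$.

We claim that the squares of the remainders sum to at most $2h^2$. This is immediate if $z\le h$. If $z>h$, then $s\ge2(z-h)$, so the other remainders add up to at most $2h-s-z\le4h-3z$. Thus $h<z\le4h/3$, and on this interval $z^2+(4h-3z)^2\le2h^2$ by convexity.

Consequently $Y_Q\le(N_1-b)_+^2/2+\sum_{i\ge2}N_i^2+o(n^2)$, where $N_2,N_3,\dots$ are the sizes of the other components of $G$. Apply~\eqref{eq:comp} with $\alpha=1/2$.
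\end{proof}

We cannot simply prescribe that the nodes of one set $L(Q)$ stay unprotected. By protecting, such a node might divert the adversary to an almost equally attractive target. The next proof lets a fixed point decide which block is left exposed.

\begin{proof}[Proof of Proposition~\ref{pr:few}]
By Lemma~\ref{le:Y}, it suffices to show that $W(G)\le Y+3\theta$. If some connected set of at most $b$ nodes has value at most $Y+3\theta$, any equilibrium will do. Assume that there is no such set. Then
\begin{equation}\label{eq:big}
\text{every component $C$ with $\phi(C)\le Y+2\theta$ has more than $b+m$ nodes.}
\end{equation}
Otherwise a connected set of $\min\{b,|C|\}$ nodes of $C$ would have value at most $\phi(C)+m^2\le Y+3\theta$.

Two components of different sizes, both larger than $b$, have values differing by more than $2b>2\theta$. So the components take at most one value in $(Y,Y+2\theta]$. Choose $\Lambda\in\{Y,Y+\theta\}$ so that no component has its value in $(\Lambda,\Lambda+\theta]$. Define
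\[
\mathcal Q=\{Q\colon Y_Q\le\Lambda\},\qquad\nu(p)=\min_{Q\in\mathcal Q}\sum_{v\in L(Q)}p_v.
\]

\emph{Step 1: a fixed point.} Fix a tame pure strategy of the adversary, and let byzantine nodes never protect. Let $R_v(p)\subseteq[0,1]$ be the set of best responses of the genuine node $v$ to $p$. Map $(p,\lambda)\in[0,1]^V\times[0,1]$ to the set of all $(p',\lambda')$ such that
\begin{itemize}
\item $p'_v\in R_v(p)$ if $v$ is an anchor, and $p'_v\in\lambda R_v(p)$ otherwise;
\item $\lambda'$ maximizes $\lambda'(3\theta-\nu(p))$ over $[0,1]$.
\end{itemize}
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(p,\lambda)$.

If $\nu(p)>3\theta$, then $\lambda=0$, and Lemma~\ref{le:anchor}(b) gives $\nu(p)=0$, which is absurd.

If $\nu(p)<3\theta$, then $\lambda=1$ and $p$ is an equilibrium. Take $Q$ attaining $\nu(p)$. By Hoeffding's inequality, w.h.p.\ $|L(Q)\cap\Delta|\le4\theta$, and then $|K_Q\cap\Delta|\le b$. So the designer's expected payoff is at most $\Lambda+o(1)$, as required.

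It remains to exclude $\nu(p)=3\theta$, which we now assume.

\emph{Step 2: open sets are poor targets.} By Hoeffding's inequality and a union bound, w.h.p.\ $|L(Q)\cap\Delta|\ge2\theta$ for all $Q\in\mathcal Q$. On this event, let $K$ be an open set without anchors. By Lemma~\ref{le:anchor}(c) it lies in some $L(Q)$, and by~\eqref{eq:mono},
\[
\phi(K)\ge Y_Q+|K_Q\setminus K|.
\]
There are three cases.
\begin{itemize}
\item If $Q\in\mathcal Q$, the right side is at least $Y+2\theta$.
\item If $K_Q$ is not a whole component, it is at least $Y+b'\ge Y+2\theta$.
\item If $Q\notin\mathcal Q$ and $K_Q$ is a whole component, it exceeds $\Lambda+\theta$ by the choice of $\Lambda$.
\end{itemize}
In each case $\phi(K)\ge\Lambda+\theta$. The anchors play best responses at $p$, so by~\eqref{eq:mono} and~\eqref{eq:big} we may apply Lemma~\ref{le:fear} to them with $x=\Lambda+\theta$. We conclude that w.h.p.\ \emph{all} open sets have value at least $\Lambda+\theta$.

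\emph{Step 3: some node protects at a loss.} Take $Q\in\mathcal Q$ attaining $\nu(p)=3\theta$, and $u\in L(Q)$ with $p_u>0$. Since $p_u\in\lambda R_u(p)$, protection is a best response for $u$. Its expected payoff is therefore nonnegative.

Let $T$ be the light branch of $Q$ containing $u$, and let $C$ be her component. The sets $K=K_Q\setminus T$ and $D=C\setminus T$ are connected, and $|D|>b$ by~\eqref{eq:big}. All neighbors of $T$ lie in $K$, so
\[
\phi(K)=Y_Q+|T|^2<\Lambda+\theta.
\]
As in Step~1, w.h.p.\ $|K\cap\Delta|\le b$. Apply Lemma~\ref{le:place} in the state $\Delta\cup\{u\}$. By Step~2, w.h.p.\ the cluster $K^+$ is the unique best target under the resulting placement. Its destruction leaves $u$ with at most $|T|\le m-1$ nodes.

Her expected payoff from protection is thus at most $m-1-c+o(1/n)$. This is negative because $c-(m-1)\ge1/n$, a contradiction.
\end{proof}

\section{Extensions of the model}\label{sec:ext}

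The concluding section of~\cite{JSD18} asks about an unknown number of byzantine nodes. Suppose that the pessimistic players know only that $|B|\le b$. Then Theorems~\ref{th:main} and~\ref{th:threshold} hold with the same proofs. The placements of Lemma~\ref{le:place} are still possible, and all our bounds on the effect of an arbitrary attack use only $|B|\le b$.

One may also select the best equilibrium instead of the worst. Under~\eqref{eq:A}, full protection on the clique is an equilibrium: a genuine node gets $n-b-c>0$ by protecting and $0$ otherwise. It gives the designer $W^\star-o(n^2)$. The losses in our theorems are therefore entirely the cost of ruling out bad equilibria.

\section{Conclusions}\label{sec:concl}

For one attack, Metcalfe's law, and a fixed non-integer cost above $1$, we found the limiting price of anarchy for every fraction of byzantine nodes. If this fraction lies strictly between $0$ and $1/2$, no network removes the inefficiency of selfish protection. Still, the designer can always secure asymptotically half of the centralized payoff, and he needs only a ring with pendant nodes or at most two paths to do as well as possible.

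We have not treated the critical case $\kappa=1$ of Theorem~\ref{th:threshold}, costs of order $n^{1/3}$ or more, or other network values. The most interesting open case is that of several attacks. Two attacks can isolate any node of a ring, so a different way of starting the cascade would be needed.

\appendix

\section{Proportional connected sets in $2$-connected graphs}\label{ap:share}

We first prove a version of Lemma~\ref{le:share} for edges. Multigraphs may have loops, and a loop counts as a cycle. We use the theorem of Bermond, Jackson and Jaeger~\cite{BJJ83}: \emph{every bridgeless multigraph has a list of cycles, with repetitions allowed, that covers each edge exactly four times.} We also need the following known ordering (cf.~\cite{IR88,BESS}), whose short proof we include.

\begin{lemma}\label{le:order}
Let $x,y$ be vertices, possibly equal, of a connected bridgeless multigraph. Its edges can be ordered so that each initial segment together with $x$, and each final segment together with $y$, forms a connected subgraph.
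\end{lemma}

\begin{proof}
We maintain such an order on a growing connected subgraph, with one further property. For each vertex $a$ of the subgraph, there is a position in the order at which $a$ belongs to both the initial and the final subgraph. Start with a path from $x$ to $y$.

If some edge is missing, then some missing edge touches the subgraph. It lies on a cycle, so it begins an ear: a path or cycle of new edges, with new internal vertices, whose ends $a,a'$ are in the subgraph. Name the ends so that the position of $a$ is not later than that of $a'$. Insert the ear, read from $a$ to $a'$, at the position of $a$. At that position the initial subgraph contains $a$ and the final one contains $a'$. So both properties are preserved.
\end{proof}

\begin{lemma}\label{le:edges}
Let $M$ be a connected bridgeless multigraph whose edges have lengths $\ell_e\in[0,\ell_*]$ and weights $w_e$ with $|w_e|\le\ell_e$. Suppose that $w(M)\ge0$ and $0<t\le\ell(M)$. Then some connected set of edges $F$ satisfies $t\le\ell(F)\le t+2\ell_*$ and $w(F)\ge-2\ell_*$.
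\end{lemma}

\begin{proof}
A \emph{piece} is a connected bridgeless subgraph of nonnegative weight and of length less than $t$. We maintain vertex-disjoint pieces covering all vertices, starting from the single vertices.

Contract the pieces, and let $M'$ be the multigraph formed by the edges outside them. It is connected and bridgeless, and it has an edge because $\ell(M)\ge t$. For a cycle $Z$ of $M'$, let $Z^+\subseteq M$ consist of $Z$ and the pieces that it visits. This subgraph is connected and bridgeless.

Take a list of cycles covering each edge of $M'$ four times. Every piece is visited by at least four of them and has nonnegative weight. Summing over the list gives
\[
\sum_Zw(Z^+)\ge4w(M)\ge0.
\]
So $w(Z^+)\ge0$ for some cycle $Z$. If $\ell(Z^+)<t$, we make $Z^+$ a piece, in place of those it contains, and repeat. The number of edges outside the pieces decreases, so we eventually obtain $w(Z^+)\ge0$ and $\ell(Z^+)\ge t$.

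Order the edges of $Z^+$ cyclically by following $Z$. Inside each piece, use Lemma~\ref{le:order} with the vertices at which $Z$ enters and leaves it. A cyclic interval of edges of length at least $t$ cannot lie inside one piece. It consists of consecutive edges of $Z$, the pieces between them, a final segment of the preceding piece, and an initial segment of the following one. Hence it is connected.

Lay the edges in this order on a circle of length $\ell(Z^+)$, spreading each weight uniformly along its edge. A uniformly random arc of length $t$ has nonnegative expected weight, so some such arc has nonnegative weight. Completing the at most two edges that it covers partially gives $F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:share}]
We may assume that $N$ is large. We will represent all but $O(\sqrt N)$ nodes of $H$ by the edges of a bridgeless multigraph.

Take a rooted spanning tree $T$. Repeatedly choose a lowest node whose remaining subtree has more than $\sqrt N$ nodes, put it in a set $R$, and discard that subtree. Then $|R|\le\sqrt N$, and all components of $T-R$ have at most $\sqrt N$ nodes.

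Start with any cycle of $H$. For each node of $R$ not yet covered, add two paths from it to the current subgraph that are disjoint apart from their common origin. They exist by Menger's theorem. We obtain a $2$-connected subgraph $H_0$ that contains $R$ and has at most $2\sqrt N$ nodes of degree greater than two.

Assign each component of $T-V(H_0)$ to an adjacent node of $H_0$. The \emph{load} of a node of $H_0$ is one plus the number of nodes assigned to it. The loads sum to $N$.

Let $U$ initially consist of the nodes of degree greater than two in $H_0$, or of one arbitrary node if there are none. Walk along each path of $H_0-U$. Whenever the load accumulated since the last node of $U$ exceeds $\sqrt N$, add the current node to $U$. At most $\sqrt N$ nodes are added. Now $|U|=O(\sqrt N)$, and each component of $H_0-U$ has total load at most $\sqrt N$.

Define a multigraph $M$ on $U$ with two kinds of edges.
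\begin{itemize}
\item Each path of $H_0$, possibly closed, that has its ends and no internal node in $U$ gives an edge. This edge represents the internal nodes of the path and all nodes assigned to them.
\item Each component assigned to a node $u\in U$ gives a loop at $u$, which represents that component.
\end{itemize}
The multigraph $M$ is connected and bridgeless. The represented sets $X_e$, some of which may be empty, partition $V(H)\setminus U$ and have size at most $\sqrt N$. For a connected set of edges $F$, the sets $X_e$ with $e\in F$ and the ends of these edges together form a connected set in $H$.

Put $\alpha=|A\setminus U|/(N-|U|)$, $\ell_e=|X_e|$ and $w_e=|X_e\cap A|-\alpha\ell_e$. Then $|w_e|\le\ell_e$ and $w(M)=0$. Lemma~\ref{le:edges}, applied with the target length $\min\{t,N-|U|\}$, gives a connected set in $H$ of size $t+O(\sqrt N)$. The number of nodes of $A$ in it is at least
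\[
\alpha t-O(\sqrt N)\ge\frac{t|A|}N-O(\sqrt N).
\]
To make its size exactly $t$, we add adjacent nodes or delete leaves of a spanning tree of the set, $O(\sqrt N)$ times in all.
\end{proof}

\end{document}
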